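# Non-causal LARCH(∞) processes with unbounded innovations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-causal LARCH(∞) equation has so far been solved for bounded innovations, under a contraction condition. We treat unbounded innovations, Gaussian ones in particular. A unique stationary, weakly dependent solution exists if the coefficients are small, and also if they are symmetric, whatever their size. It is never integrable when the coefficients are two-sided. In the symmetric case its tail index is exactly 1 and its sample mean converges to a nondegenerate Cauchy law. For geometrically decaying coefficients, the multivariate empirical process still has a Gaussian limit at rate $\sqrt n$.

**Keywords:** LARCH models, non-causal processes, weak dependence, Cauchy law, random Schrödinger operators.

**AMS classification:** 62M10, 60G10, 60F05, 60F17

## 1. Introduction

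The subject of this paper is the equation

$$X_t=\xi_t\Big(1+\sum_{j\ne0}a_jX_{t-j}\Big),\qquad t\in\mathbb Z, \tag{1}$$

where the $\xi_t$ are real and iid. Any nonzero intercept reduces to 1 by scaling. Doukhan, Fermanian and Lang [5] list (1) among the models to which their empirical central limit theorem applies. In the causal case, where $a_j=0$ for $j<0$, a moment condition on $\xi_0$ is enough to solve it. In the non-causal case they rely on Doukhan, Teyssière and Winant [7] and assume

$$\|\xi_0\|_\infty\sum_{j\ne0}|a_j|<1, \tag{2}$$

noting that bounded innovations are restrictive. The fixed point method of Doukhan and Truquet [8] also rests on a contraction. To our knowledge, no existence result covers the two-sided model with Gaussian innovations, even with two small coefficients.

We ask what (1) defines when (2) fails. A solution survives, and for symmetric coefficients it is enough that $|\xi_0|\sum|a_j|<1$ hold with positive probability instead of almost surely. But it behaves very differently from a causal solution. The causal Gaussian model of order one has a tail index that tends to infinity as its coefficient tends to zero (Kesten [13]). The symmetric Gaussian model has tail index 1 for all nonzero coefficients. The cause is feedback, already visible on two sites with $a_{\pm1}=\alpha$, where $X_0=\xi_0(1+\alpha\xi_1)/(1-\alpha^2\xi_0\xi_1)$.

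Our starting point is to set $V_t=1/\xi_t$ and to write (1) as

$$V_tX_t-\sum_{u\ne t}a_{t-u}X_u=1 .$$

For symmetric coefficients the left side is an Anderson operator applied to $X$. Thus $X$ is its landscape function in the sense of Filoche and Mayboroda [9]. The theory of that function concerns positive operators (see David, Gloria and Mayboroda [4]), whereas for Gaussian innovations zero lies inside the spectrum.

We therefore use tools from localization theory: the fractional moments of Aizenman and Molchanov [1], their self-avoiding walk form (Hundertmark [10]), and high barriers (Simon and Spencer [15]). One-dimensional localization at any disorder is due to Jakšić and Molchanov [11] for coefficients decaying like a power larger than 8. Jiang and Shi [12] recently lowered this exponent, using barriers, Schur complements and fractional moments. Our proposition 1 is an estimate of the same kind, proved here in the form we need, and we claim no new localization result. The contribution is the solution of (1) and its distribution theory. The Cauchy limit borrows a Poisson integral argument from Aizenman and Warzel [2].

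The assumptions, some examples and the theorems on existence and tails are in section 2. Section 3 deals with the sample mean and the empirical process. Proofs are gathered in section 4.

## 2. Definitions and main results

### 2.1. Solutions and assumptions

A *solution* is a real process, defined jointly with $(\xi_t)$, for which almost surely the series in (1) converge absolutely and (1) holds. It need not be a function of the innovations.

**Definition 1** (Doukhan and Louhichi [6]). *A process $(Y_t)$ is $\eta$-dependent if there is a sequence $\eta_r\to0$ such that*

$$|\mathrm{cov}(g_1(Y_{i_1},\dots,Y_{i_u}),g_2(Y_{j_1},\dots,Y_{j_v}))|\le(u\,\mathrm{Lip}\,g_1+v\,\mathrm{Lip}\,g_2)\,\eta_r$$

*whenever $i_1\le\dots\le i_u\le i_u+r= j_1\le\dots\le j_v$ and $g_1,g_2$ are bounded by 1 and Lipschitz for the $\ell^1$ norm.*

Set $a_0=0$, $\|a\|_1=\sum|a_j|$ and $R(x)=\sum_{|j|\ge x}|a_j|$. We suppose $\|a\|_1>0$. The coefficients are *two-sided* if $a_ja_k\neq0$ for some $j<0<k$. The next two assumptions hold throughout.

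**Assumption (D).** $\xi_0$ has a density $f$ with $f(x)\le K/(1+x^2)$ for some constant $K$.

The density $\rho(v)=v^{-2}f(1/v)$ of $V_0$ then satisfies the same bound.

**Assumption (R).** $R(x)=O(x^{-b})$ for some $b>1$.

We consider two regimes.

**Assumption (S).** $a_{-j}=a_j$ for all $j$, and $\mathbb P(|\xi_0|\,\|a\|_1<1)>0$.

**Assumption (W).** For some $s\in(2/(b+1),1)$ we have $m_s\sum_j|a_j|^s<1$, where $m_s=\sup_{\zeta\in\mathbb C}\mathbb E|V_0-\zeta|^{-s}$.

Note that $m_s\le1+2K/(1-s)$. The results on tails and means need some regularity.

**Assumption (F).** $\rho(v)>0$ for $v\ne0$, and $\sqrt\rho$ is locally absolutely continuous with derivative in $L^2(\mathbb R)$.

### 2.2. Examples

1. **Innovations.** Both (D) and (F) hold for the Gaussian, Laplace and Cauchy laws, and for Student laws with more than two degrees of freedom. Uniform laws satisfy (D).

2. **Symmetric coefficients.** If 0 is in the support of $\xi_0$, (S) puts no restriction on their size. All our theorems apply to $X_t=\xi_t(1+\alpha X_{t-1}+\alpha X_{t+1})$ with Gaussian innovations and any $\alpha\ne0$.

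3. **Small coefficients.** Any sequence satisfying (R) satisfies (W) after multiplication by a small constant.

### 2.3. Existence and tails

**Theorem 1.** *Assume either (W), or (S) with $s$ any number in $(2/(b+1),1)$.*

*(i) Equation (1) has a solution $X$ which is a Bernoulli shift of $(\xi_t)$, hence stationary and ergodic, and $\mathbb E|X_0|^s<\infty$.*

*(ii) Every solution $X'$ with $\sup_t\mathbb E|X'_t|^s<\infty$ equals $X$ almost surely. If finitely many $a_j$ are nonzero, so does every stationary solution.*

*(iii) For bounded Lipschitz $\varphi$, the process $(\varphi(X_t))$ is $\eta$-dependent with $\eta_r=O(r^{-\nu})$ for every $\nu<s(b+1)/2-1$.*

Under (S), all moments of order less than 1 are thus finite, and every $\nu<(b-1)/2$ is allowed.

**Theorem 2.** *Assume (F). Under (S) there is $c_*\in(0,\infty)$ such that*

$$\lim_{x\to\infty}x\,\mathbb P(X_0>x)=\lim_{x\to\infty}x\,\mathbb P(X_0<-x)=c_* .$$

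*Under (W) with two-sided coefficients, both lower limits are positive. In either case (1) has no solution bounded in $L^1$.*

The $L^m$ theory of [7] therefore cannot be extended to Gaussian innovations, however small the two-sided coefficients are.

**Remark 1.** Symmetry cannot simply be deleted from (S), as the critical causal model shows (compare Brandes and Lindner [3]). Take standard Gaussian innovations and a single coefficient $a_1$ with $\mathbb E\log|a_1\xi_0|=0$. With $\sigma_t=X_t/\xi_t$ and $\Pi_t=\prod_{k=1}^ta_1\xi_k$, a solution satisfies

$$\sigma_{n+1}/\Pi_n-\sigma_1=\sum_{t=1}^n1/\Pi_t .$$

Given the moduli, the signs of the $\Pi_t$ are iid and symmetric. So the right side has modulus at least $\max_{t\le n}|\Pi_t|^{-1}$ with probability at least $1/2$. By Donsker's theorem, this maximum divided by $1\vee|\Pi_n|^{-1}$ tends to infinity in probability. Hence no solution is stationary.

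## 3. Applications to sample statistics

### 3.1. The sample mean

**Theorem 3.** *Assume (S) and (F). There is a complex number $z$ with $\operatorname{Im}z>0$ such that $n^{-1}\sum_{t=1}^nX_t$ converges in distribution to the Cauchy law with location $\operatorname{Re}z$ and scale $\operatorname{Im}z$.*

No centering is needed, and the innovations need not be symmetric. The proof identifies $z$ as $\lim_{\varepsilon\downarrow0}\mathbb EX^\varepsilon_0$, where $X^\varepsilon$ solves (1) with the complex innovations $\xi_t/(1-i\varepsilon\xi_t)$. For standard Cauchy innovations, $z=-1/(i+\sum_ja_j)$.

### 3.2. The empirical process

Let $F$ be the cdf of $X_0$. Fix $d\ge1$ and put $\mathbf Y_t=(F(X_t),\dots,F(X_{t+d-1}))$.

**Theorem 4.** *Assume (S) or (W), and $R(x)=O(q^x)$ for some $q\in(0,1)$. Then $F$ is Hölder continuous, and $(\mathbf Y_t)$ is $\eta$-dependent with $\eta_r=O(r^{-\nu})$ for every $\nu$. The process*

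$$n^{-1/2}\sum_{t=1}^n\big(\mathbf 1\{\mathbf Y_t\le\mathbf u\}-\mathbb P(\mathbf Y_0\le\mathbf u)\big)$$

*converges in distribution in $D([0,1]^d)$ to a centered Gaussian process with covariance $\sum_{t\in\mathbb Z}\mathrm{cov}(\mathbf 1\{\mathbf Y_0\le\mathbf u\},\mathbf 1\{\mathbf Y_t\le\mathbf v\})$.*

## 4. Proofs

Let $s$ be as in theorem 1. Fix $\kappa$ with $1<\kappa<s(b+1)-1$, and write $\nu=(\kappa-1)/2$ and $\langle x\rangle=1+|x|$. We often use $|\sum z_j|^p\le\sum|z_j|^p$ for $0<p\le1$.

### 4.1. Proof of theorem 1

#### 4.1.1. Finite systems

Put $A(t,u)=a_{t-u}$. Take a finite set $\Lambda\subset\mathbb Z$ and deterministic numbers $\varepsilon_t\ge0$, called the *damping*. Define

$$H_\Lambda=\big((V_t-i\varepsilon_t)\delta_{tu}-A(t,u)\big)_{t,u\in\Lambda},\qquad G_\Lambda=H_\Lambda^{-1},\qquad X^\Lambda=G_\Lambda\mathbf 1,$$

where $\mathbf 1$ is the vector of ones. The determinant is a nonzero polynomial in the $V_t$, so the inverse exists almost surely. We extend $G_\Lambda$ and $X^\Lambda$ by zero outside $\Lambda$. Constants $C,c$ never depend on $\Lambda$ or on the damping.

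For $x\in B\subset\Lambda$ and $y\in\Lambda\setminus B$, the relation $G_\Lambda H_\Lambda=I$ gives

$$G_\Lambda(x,y)=\sum_{u\in B}\sum_{v\in\Lambda\setminus B}G_\Lambda(x,u)A(u,v)G_{\Lambda\setminus B}(v,y). \tag{3}$$

This holds for any matrix $A$. By Schur's formula, $G_\Lambda(x,x)=1/(V_x-\zeta)$ with $\zeta$ independent of $V_x$. Since $\int|\operatorname{Im}(v-\zeta)^{-1}|\,dv\le\pi$,

$$\mathbb E\,|\operatorname{Im}G_\Lambda(x,x)|\le\pi K. \tag{4}$$

Under (S), $G_\Lambda$ equals its transpose. For real $w$ and $g=G_\Lambda w$ we have $w^Tg=g^*H_\Lambda^*g$, whence

$$\operatorname{Im}\,w^TG_\Lambda w=\sum_t\varepsilon_t|(G_\Lambda w)_t|^2 . \tag{5}$$

We also need two facts about a nonnegative sequence $\beta$. If $\sum_{|j|\ge x}\beta_j=O(x^{-b})$, Hölder's inequality gives

$$\sum_{2^k\le|j|<2^{k+1}}\beta_j^s\le C2^{k(1-s-bs)},\qquad\text{so}\qquad\sum_j\langle j\rangle^\kappa\beta_j^s<\infty. \tag{6}$$

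For $p\ge1$, its convolution powers satisfy

$$\sum_j|j|^p\beta^{*k}(j)\le k^p\|\beta\|_1^{k-1}\sum_j|j|^p\beta_j . \tag{7}$$

#### 4.1.2. Fractional moments

The first lemma is a version of the a priori bound of [1].

**Lemma 4.1.** *Under (S), for $x\ne y$ in $\Lambda$ and almost all values of the other $V_t$,*

$$\iint|G_\Lambda(x,y)|^s\,\frac{dV_x\,dV_y}{(1+V_x^2)(1+V_y^2)}\le C,$$

*where $C$ depends only on $s$. The same holds for $x=y$, with a single integral.*

*Proof.* We may assume that $H_{\Lambda\setminus\{x,y\}}$ is invertible. Let $V_x,V_y$ range over the open lower half-plane. If $H_\Lambda g=0$, the imaginary part of $g^*H_\Lambda g$ shows that $g_x=g_y=0$, and then $g=0$.

For real $w$ supported on $\{x,y\}$, the function $\Phi=w^TG_\Lambda w$ is therefore holomorphic in $(V_x,V_y)$, and $\operatorname{Im}\Phi\ge0$ by (5). At $V_x=V_y=-i$, (5) and the Cauchy–Schwarz inequality give $|\Phi|^2\le\|w\|_2^2\operatorname{Im}\Phi$, so that $|\Phi|\le\|w\|_2^2$.

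The function $\operatorname{Re}(1-i\Phi)^s$ is positive, harmonic in each variable, and at least $\cos(\pi s/2)|\Phi|^s$. Its value at $(-i,-i)$ dominates the Poisson integral of its boundary values. This proves the bound for $\Phi$. Now take $w=\delta_x\pm\delta_y$ and polarize. □

**Proposition 1.** *Under (S) or (W), for all $\Lambda$, $x$ and all dampings,*

$$\sum_y\langle x-y\rangle^\kappa\,\mathbb E|G_\Lambda(x,y)|^s\le C. \tag{8}$$

*Proof.* Under (W), put $\beta_j=m_s|a_j|^s$. Apply (3) with $B=\{x\}$ and integrate $V_x$ first. Induction on $|\Lambda|$ gives $\mathbb E|G_\Lambda(x,y)|^s\le m_s\sum_{k\ge0}\beta^{*k}(x-y)$. We conclude by (6) and (7).

Assume now (S). By translation it is enough to prove (8) for $x=0$.

*Step 1: elimination of the small innovations.* Choose $M>\|a\|_1$ with $\mathbb P(|V_0|\ge M)>0$, and call $t$ *marked* if $|V_t|\ge M$. Let $P$ and $U$ be the marked and unmarked parts of $\Lambda$. Put $\gamma=\sum_{k\ge0}M^{-k}|a|^{*k}$ and fix $\kappa'\in(\kappa,s(b+1)-1)$. By (7), $\gamma$ has all moments of order less than $b$. Hence (6), used with an exponent slightly below $b$, gives

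$$\sum_j\langle j\rangle^{\kappa'}\gamma(j)^s<\infty. \tag{9}$$

The Neumann series gives $|G_P(x,y)|\le\gamma(x-y)/M$. Thus the matrix $\tilde A=A_{UU}+A_{UP}G_PA_{PU}$ satisfies $|\tilde A(u,v)|\le M\gamma(u-v)$.

For $U'\subset U$, let $\tilde G_{U'}$ be the inverse of $\mathrm{diag}(V_t-i\varepsilon_t)-\tilde A$ restricted to $U'$. It is the $U'\times U'$ block of $G_{U'\cup P}$. Block inversion yields

$$|G_\Lambda(0,y)|\le\frac{\gamma(y)}M+\sum_{u,v\in U}\gamma(u)\,|\tilde G_U(u,v)|\,\gamma(v-y). \tag{10}$$

If all sites are almost surely marked, we are done. Otherwise let $\mathbb E'$ be the expectation given all marks and the values of $V$ at marked sites. Under $\mathbb E'$, the unmarked $V_t$ are independent with densities at most $C/(1+v^2)$. By lemma 4.1, the average of $|\tilde G_{U'}(x,u)|^s$ over $V_x,V_u$ is at most a constant $C_0$.

*Step 2: blocks.* Cut $\mathbb Z$ into cells of length $m$, to be chosen below. A cell is a *barrier* if all its sites are marked. A *block* is a maximal union of consecutive cells that are not barriers. For unmarked $x$, let $B(x)$ be its block. Cells are barriers independently with positive probability, so $|B(x)|$ has an exponential tail, uniformly in $x$.

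Let $\tau=\min(1,\kappa'-\kappa)$. Let $L\ge1$ be the least integer such that $|B(x)|\le(L+|x|)^\tau$ for all unmarked $x$. By a union bound, all moments of $L$ are finite.

Put $h(x)=(L+|x|)^{\kappa'}$. For $u\in B(x)$ we have $L+|u|\le2(L+|x|)$. Consequently $|B(x)|\le h(x)$, and

$$\sum_{y\in B(x)}\langle y\rangle^\kappa\le2^\kappa h(x),\qquad h(v)\le4^{\kappa'}\big(h(x)+|u-v|^{\kappa'}\big)\quad(u\in B(x),\ v\in\mathbb Z).$$

Consider the pairs $(u,v)$ with $u\in B(x)$ and $v\notin B(x)$ unmarked. They are separated by a barrier, so $|u-v|>m$. At most $\min(|j|,|B(x)|)$ of them satisfy $u-v=j$. Summing over these pairs,

$$C_0M^s\sum_{u,v}\gamma(u-v)^sh(v)\le2\cdot4^{\kappa'}C_0M^s\,h(x)\sum_{|j|>m}|j|^{\kappa'}\gamma(j)^s\le\frac{h(x)}2 . \tag{11}$$

The last inequality holds for a large fixed $m$, by (9) and because $C_0$ does not depend on $m$.

*Step 3: induction.* For $x\in U'$ put $S(U',x)=\sum_y\langle y\rangle^\kappa\,\mathbb E'|\tilde G_{U'}(x,y)|^s$. For $y\notin B(x)$, apply (3) to $\tilde G_{U'}$ with $B=B(x)\cap U'$. The factors $\tilde A(u,v)$ and $\tilde G_{U'\setminus B}(v,y)$ do not depend on $V_x,V_u$. Integrating these variables first gives

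$$S(U',x)\le2^\kappa C_0h(x)+C_0M^s\sum_{u\in B}\sum_{v\in U'\setminus B}\gamma(u-v)^sS(U'\setminus B,v).$$

By (11) and induction on $|U'|$, we get $S(U',x)\le2^{\kappa+1}C_0h(x)$. Then (9) and (10) yield $\sum_y\langle y\rangle^\kappa\mathbb E'|G_\Lambda(0,y)|^s\le CL^{\kappa'}$. Taking expectations proves (8). □

#### 4.1.3. Passage to the limit

**Lemma 4.2.** *Let $w$ be deterministic with $\|w\|_\infty\le1$. Then $\mathbb E|(G_\Lambda w)_x|^s\le C$. If a random sequence $Y$ satisfies $(V_t-i\varepsilon_t)Y_t-(AY)_t=w_t$ on $\Lambda$, with absolutely convergent series, then for $x\in\Lambda$*

$$\mathbb E|Y_x-(G_\Lambda w)_x|^{s/2}\le C\Big(\sum_{v\notin\Lambda}\langle x-v\rangle^{-\kappa}\,\mathbb E|Y_v|^s\Big)^{1/2}. \tag{12}$$

*In particular, if $\Lambda\subset\Lambda'$ and $\Lambda'\setminus\Lambda$ is at distance more than $r\geq1$ from $x$,*

$$\mathbb E|(G_{\Lambda'}w)_x-(G_\Lambda w)_x|^{s/2}\le Cr^{-\nu}. \tag{13}$$

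*Proof.* The first bound follows from (8). Next,

$$Y_x-(G_\Lambda w)_x=\sum_{v\notin\Lambda}T(v)Y_v,\qquad T(v)=\sum_uG_\Lambda(x,u)a_{u-v}. \tag{14}$$

By (6) and (8), $\sum_v\langle x-v\rangle^\kappa\mathbb E|T(v)|^s\le C$. Applying the Cauchy–Schwarz inequality to $\sum_v\mathbb E|T(v)Y_v|^{s/2}$ gives (12). For (13), take $Y=G_{\Lambda'}w$. □

From now on the damping is zero unless stated otherwise. By (13), $X_t^\Lambda$ converges in probability to some $X_t$ as $\Lambda\uparrow\mathbb Z$. Fatou's lemma gives

$$\mathbb E|X_t|^s\le C,\qquad\mathbb E|X_t-X_t^{[t-r,t+r]}|^{s/2}\le Cr^{-\nu}. \tag{15}$$

Along $r=2^k$ the convergence is almost sure, so $X$ is a Bernoulli shift.

The sequence $X^\Lambda$ satisfies (1) on $\Lambda$. For both $X^\Lambda$ and $X$, the terms with $|j|>J$ in (1) have an absolute sum whose $s$-th moment is at most $C\sum_{|j|>J}|a_j|^s$. We may thus pass to the limit in (1), which proves (i).

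The first part of (ii) is (12) with $Y=X'$, $w=\mathbf 1$ and $\Lambda=[x-r,x+r]$, as $r\to\infty$. With finitely many coefficients, the sum (14) has a bounded number of nonzero terms, and $\mathbb E|T(v)|^s\le Cr^{-\kappa}$ in each. It tends to zero in probability when $Y$ is stationary.

For (iii), (15) gives $\mathbb E|\varphi(X_t)-\varphi(X_t^{[t-k,t+k]})|\le Ck^{-\nu}$. Make this replacement in definition 1, with $k=\lfloor(r-1)/2\rfloor$. The two groups become independent, and the covariance changes by at most $2C(u\,\mathrm{Lip}\,g_1+v\,\mathrm{Lip}\,g_2)k^{-\nu}$. □

### 4.2. Proof of theorem 2

Let $I=[-n,n]\subset\Lambda$ and $O=\Lambda\setminus I$. Eliminating the unknowns in $O$ leaves a system on $I$, in which $A$ and $\mathbf 1$ are replaced by

$$A_{II}+A_{IO}G_OA_{OI}\qquad\text{and}\qquad\mathbf 1+A_{IO}G_O\mathbf 1 .$$

Each correction term in row $t$ has the form $\sum_va_{t-v}(G_Ow)_v$ with $w$ bounded. By lemma 4.2 its $s$-th moment is at most $C\sum_{|v|>n}|a_{t-v}|^s$. By truncating the sum and using (13), it converges in probability as $\Lambda\uparrow\mathbb Z$. Both statements are uniform in the damping.

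Call the undamped limits $A^{(n)}$ and $w^{(n)}$. They are independent of $(\xi_t)_{t\in I}$. For fixed $t,u$,

$$A^{(n)}(t,u)\to a_{t-u},\qquad w_t^{(n)}\to1\qquad\text{in probability as }n\to\infty. \tag{16}$$

For $n=0$ both objects are scalars. We denote them by $\Sigma^\Lambda$ and $N^\Lambda$ respectively, and their undamped limits by $\Sigma$ and $N$. Thus

$$X_0^\Lambda=\frac{N^\Lambda}{V_0-i\varepsilon_0-\Sigma^\Lambda},\qquad X_0=\frac N{V_0-\Sigma}, \tag{17}$$

where $(N,\Sigma)$ is real, independent of $V_0$, and has a finite moment of order $s$.

**Lemma 4.3.** *If the coefficients are two-sided, then $N\Sigma\ne0$ almost surely.*

*Proof.* Draw an arrow $u\to v$ when $a_{u-v}\ne0$. This graph has a cycle. Translate a shortest one to $0\to t_1\to\dots\to t_k\to0$. By minimality there is no other arrow between its vertices.

Take $n\ge\max|t_l|$, $J=I\setminus\{0\}$ and $\Xi=\mathrm{diag}(\xi_t)_{t\in J}$. Eliminating $O$, then $J$, and passing to the limit, we get

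$$N=w^{(n)}_0+A^{(n)}_{0J}\big(1-\Xi A^{(n)}_{JJ}\big)^{-1}\Xi\, w^{(n)}_J,\qquad\Sigma=A^{(n)}_{00}+A^{(n)}_{0J}\big(1-\Xi A^{(n)}_{JJ}\big)^{-1}\Xi A^{(n)}_{J0}.$$

These are rational functions of $(\xi_t)_{t\in J}$, regular at the origin. By (16), the constant term of the first tends to 1 in probability. The Taylor coefficient of $\xi_{t_1}\cdots\xi_{t_k}$ in the second tends to the product of the coefficients along the cycle, which is nonzero.

So with probability tending to 1, neither function vanishes identically. On that event they are almost surely nonzero, since $(\xi_t)_{t\in J}$ has a density. □

The main point is that the large values of $N$ are offset by those of $\Sigma$.

**Lemma 4.4.** *Under (S), $\mathbb E\big[|N|/(1+|\Sigma|)\big]<\infty$.*

*Proof.* Take $\varepsilon_0=1$ and no damping elsewhere, which leaves $N^\Lambda$ and $\Sigma^\Lambda$ unchanged. By (5), $|G_\Lambda(0,y)|^2=\operatorname{Im}G_\Lambda(y,y)$. Hence (4) gives $\mathbb E|G_\Lambda(0,y)|^2\le\pi K$ for every $y$.

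Interpolating between the orders $s$ and 2, with $\theta=1/(2-s)$,

$$\mathbb E|X_0^\Lambda|\le C\sum_y\big(\mathbb E|G_\Lambda(0,y)|^s\big)^\theta\le C\Big(\sum_y\langle y\rangle^{-\kappa/(1-s)}\Big)^{1-\theta}\le C.$$

The second step uses Hölder's inequality and (8). On the other hand, (17) gives

$$|X_0^\Lambda|\ge\frac1{1+|V_0|}\cdot\frac{|N^\Lambda|}{1+|\Sigma^\Lambda|},$$

and the two factors are independent. Fatou's lemma concludes. □

By (17), $X_0>x>0$ means that $V_0$ lies between $\Sigma$ and $\Sigma+N/x$. Since $\rho$ is continuous,

$$x\,\mathbb P(X_0>x\mid N,\Sigma)=x\,\Big|\int_\Sigma^{\Sigma+N/x}\rho\Big|\longrightarrow|N|\rho(\Sigma).$$

The lower tail has the same limit. This limit is almost surely positive, by (F) and lemma 4.3. Fatou's lemma shows that the lower limits in the theorem are positive, in both regimes.

By (D), the average of $\rho$ over any interval containing $v$ is at most $C/(1+|v|)$. To see this, treat separately the lengths below and above $|v|/2$. Under (S), lemma 4.4 therefore allows dominated convergence, and

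$$c_*=\mathbb E\big[|N|\rho(\Sigma)\big]\in(0,\infty).$$

Finally, a solution bounded in $L^1$ would equal $X$ by theorem 1, whereas $\mathbb E|X_0|=\infty$. □

### 4.3. Proof of theorem 3

We take $s\ge0.99$. Let $\Lambda_n=[1,n]$ and, with $H_{\Lambda_n}$ undamped, put

$$Q_n(\zeta)=n^{-1}\mathbf 1^T(H_{\Lambda_n}-\zeta)^{-1}\mathbf 1 .$$

This function maps the upper half-plane into itself. We use a damping that is large enough to restore the law of large numbers, but too small to be detected from $n$ innovations.

*Step 1: reduction to $Q_n(0)$.* By (14) and symmetry,

$$D:=\sum_{t=1}^nX_t-nQ_n(0)=\sum_{u\in\Lambda_n}\sum_{v\notin\Lambda_n}X_u^{\Lambda_n}a_{u-v}X_v .$$

Consider the terms with $2^k\le|u-v|<2^{k+1}$. They involve at most $C\min(n,2^k)$ values of $u$ and $C2^k$ values of $v$, and $|a_{u-v}|\le C2^{-kb}$. Choose $\theta\in(0,s)$ with $\theta>2-bs$. The Cauchy–Schwarz inequality gives

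$$\mathbb E|D|^{s/2}\le C\sum_{k\ge0}\big(2^{-kbs}\,2^k\min(n,2^k)\big)^{1/2}\le Cn^{\theta/2}\sum_{k\ge0}2^{k(2-\theta-bs)/2}=o(n^{s/2}).$$

So $D/n\to0$ in probability.

*Step 2: a law of large numbers with damping.* Let $e_n=n^{-5/9}$ and take a constant damping $\varepsilon\in[e_n/2,e_n]$. Then $n\asymp\varepsilon^{-1.8}$. Since $|G_\Lambda(t,y)|\le1/\varepsilon$, (8) gives

$$\sum_y\langle t-y\rangle\,\mathbb E|G_\Lambda(t,y)|\le C\varepsilon^{-0.01}. \tag{18}$$

Let $X^\varepsilon$ be the limit of the damped $X^\Lambda$, constructed as in section 4.1.3, and put $z(\varepsilon)=\mathbb EX_0^\varepsilon$. By (18) and Fatou's lemma, $|z(\varepsilon)|\le C\varepsilon^{-0.01}$.

Set $\ell=\lceil\varepsilon^{-0.05}\rceil$ and $r=\lceil\varepsilon^{-0.6}\rceil$, so that $\ell\le r/2$ for large $n$. Define

$$Z_t=\sum_{|y-t|\le\ell}G_{[t-r,t+r]}(t,y).$$

Suppose $\Lambda\supset[t-r,t+r]$ and $|y-t|\le\ell$. Apply (12) on $[t-r,t+r]$ to $Y=G_\Lambda\delta_y$. By symmetry and (8), $\sum_{|v-t|>r}\mathbb E|Y_v|^s\le C/r$. Hence

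$$\mathbb E|G_\Lambda(t,y)-G_{[t-r,t+r]}(t,y)|^{s/2}\le C/r .$$

The difference is bounded by $2/\varepsilon$, so its first absolute moment is at most $C\varepsilon^{-0.505}/r$. Using (18) for $|y-t|>\ell$, we obtain

$$\mathbb E|X_t^\Lambda-Z_t|\le C\ell\varepsilon^{-0.505}/r+C\varepsilon^{-0.01}/\ell\le C\varepsilon^{0.04}.$$

The same bound holds for $X_t^\varepsilon-Z_t$.

The sequence $(Z_t)$ is stationary and $2r$-dependent. By (4) and (5),

$$\mathbb E|Z_t|^2\le(2\ell+1)\sum_y\mathbb E|G_{[t-r,t+r]}(t,y)|^2\le C\ell/\varepsilon .$$

Its average over $\Lambda_n$ therefore has variance at most $Cr\ell/(n\varepsilon)\le C\varepsilon^{0.15}$. By (18), the $2r$ sites nearest the ends of $\Lambda_n$ contribute at most $Cr\varepsilon^{-0.01}/n$ in $L^1$ to either average. Altogether,

$$\mathbb E|Q_n(i\varepsilon)-z(\varepsilon)|\le C\varepsilon^{0.04}. \tag{19}$$

*Step 3: removal of the damping.* For $\lambda>0$, the function $e^{i\lambda Q_n}$ is bounded and holomorphic on the upper half-plane. Thus

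$$e^{i\lambda Q_n(i\varepsilon)}=\int e^{i\lambda Q_n(x)}\frac{\varepsilon\,dx}{\pi(x^2+\varepsilon^2)} .$$

For real $x$, $Q_n(x)$ is $Q_n(0)$ computed from the variables $V_t-x$. By (F), $\|\sqrt{\rho(\cdot+x)}-\sqrt\rho\|_2\le C|x|$. Squared Hellinger distances are subadditive over products, so this shift moves the law of $(V_1,\dots,V_n)$ by at most $C\sqrt n|x|$ in total variation. Using $\min(1,u)\le\sqrt u$,

$$\big|\mathbb Ee^{i\lambda Q_n(i\varepsilon)}-\mathbb Ee^{i\lambda Q_n(0)}\big|\le C(\sqrt n\,\varepsilon)^{1/2}\le C\varepsilon^{0.05}.$$

By (19), $\operatorname{Im}z(\varepsilon)\ge-C$, and $\zeta\mapsto e^{i\lambda\zeta}$ is Lipschitz on that half-plane. So, uniformly for $\lambda>0$ in a bounded set and $\varepsilon\in[e_n/2,e_n]$,

$$\big|\mathbb Ee^{i\lambda Q_n(0)}-e^{i\lambda z(\varepsilon)}\big|\le Ce_n^{0.04}. \tag{20}$$

*Step 4: convergence of $z(\varepsilon)$.* Apply (20) to two values $\varepsilon,\varepsilon'\in[e_n/2,e_n]$, with $\lambda=ce_n^{0.01}$. Choose $c$ so that $|\lambda z(\varepsilon)|$ and $|\lambda z(\varepsilon')|$ are at most $1/4$. On the disc of radius $1/4$ we have $|e^{i\zeta}-e^{i\zeta'}|\ge|\zeta-\zeta'|/2$. Therefore

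$$|z(\varepsilon)-z(\varepsilon')|\le Ce_n^{0.03}.$$

Along $n=2^k$, consecutive intervals $[e_n/2,e_n]$ overlap and these bounds are summable. Hence $z(\varepsilon)$ has a finite limit $z$. By (20), $\mathbb Ee^{i\lambda Q_n(0)}\to e^{i\lambda z}$ for all $\lambda>0$.

*Step 5: the scale is positive.* Let $\Lambda\uparrow\mathbb Z$ and let the constant damping $\varepsilon$ tend to zero, in any manner. Then $(N^\Lambda,\Sigma^\Lambda)\to(N,\Sigma)$ in probability. Indeed, the convergence in $\Lambda$ is uniform in $\varepsilon$, and for fixed $\Lambda$ these variables are almost surely continuous at $\varepsilon=0$.

By (5), $\operatorname{Im}\Sigma^\Lambda=\varepsilon\|G_{\Lambda\setminus\{0\}}a\|_2^2$. By (8) and symmetry, $\mathbb E\|G_{\Lambda\setminus\{0\}}a\|_2^s\le C$. Using (F) and lemma 4.3, we find $c>0$ such that, for large $\Lambda$ and small $\varepsilon$, with probability at least $1/2$,

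$$|N^\Lambda|\ge c,\qquad0\le\operatorname{Im}\Sigma^\Lambda\le\varepsilon/c,\qquad\rho\ge c\ \text{ on }[\operatorname{Re}\Sigma^\Lambda-\varepsilon,\operatorname{Re}\Sigma^\Lambda+\varepsilon].$$

Integrating $V_0$ over this interval in (17) gives $\varepsilon\,\mathbb E|X_0^\Lambda|^2\ge c^3/(2+1/c)^2$.

For large $n$ and $\varepsilon=e_n$, this bound applies by translation to every $X_t^{\Lambda_n}$ with $n/4\le t\le3n/4$. By (5),

$$\operatorname{Im}Q_n(i\varepsilon)=\frac\varepsilon n\sum_t|X_t^{\Lambda_n}|^2 .$$

Together with (19), this gives $\operatorname{Im}z>0$. □

For standard Cauchy innovations the $V_t$ are standard Cauchy. As in Lloyd [14], Poisson's formula in each $V_t$ gives

$$\mathbb Ee^{i\lambda Q_n(0)}=\exp\big(i\lambda n^{-1}\mathbf 1^T(-i-A_{\Lambda_n\Lambda_n})^{-1}\mathbf 1\big).$$

Since $\|A_{\Lambda_n\Lambda_n}\mathbf 1-(\sum a_j)\mathbf 1\|_2=o(\sqrt n)$, we obtain the value of $z$ stated in section 3.1.

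### 4.4. Proof of theorem 4

**Lemma 4.5.** *Under the assumptions of theorem 4, there is $c>0$ such that $\mathbb P(|N|<\delta)\le C\delta^c$ for all $\delta>0$.*

*Proof.* Choose $\mu>0$ with $A_\mu=\sum|a_j|e^{\mu|j|}<\infty$. Put $C_\mu=\sum_te^{-\mu|t|}$ and $M=8A_\mu C_\mu$. Let $t_1,\dots,t_{2k}$ enumerate the sites $0<|t|\le k$. Take $\Lambda\supset[-k,k]$ and an independent copy $V'$ of $V$.

Let $N_l$ be the value of $N^\Lambda$ when $V_{t_j}$ is replaced by $V'_{t_j}-iM$ for all $j\le l$. We show that $N_{2k}$ is close to 1, and that $N_0=N^\Lambda$ is not much smaller.

The variable $N_{2k}$ has the law of $N^\Lambda$ with damping $M$ at the sites $t_j$. For that damping, put $Y=X^{\Lambda\setminus\{0\}}$ and $\Theta=\sum_te^{-\mu|t|}|Y_t|$. At a damped site, $M|Y_t|\le1+\sum_u|a_{t-u}||Y_u|$. Hence

$$\Theta\le\frac{C_\mu+A_\mu\Theta}M+\sum_{|t|>k}e^{-\mu|t|}|Y_t|,$$

and so

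$$|N^\Lambda-1|\le A_\mu\Theta\le\frac14+2A_\mu\sum_{|t|>k}e^{-\mu|t|}|Y_t| .$$

Lemma 4.2 now gives $\mathbb P(|N_{2k}|<1/2)\le Ce^{-s\mu k}$.

By Cramer's rule, $N^\Lambda$ is a ratio of two polynomials that are affine in each $V_t$. Both have leading term $\prod_{t\in\Lambda\setminus\{0\}}V_t$, so they are almost surely nonzero after each substitution. With $d_l=|V_{t_l}-V'_{t_l}+iM|$, it follows that

$$\Big|\frac{N_l}{N_{l-1}}\Big|\le\Big(1+\frac{d_l}{|V_{t_l}-\omega_l|}\Big)\Big(1+\frac{d_l}{|V'_{t_l}-\omega'_l|}\Big)=:P_lP'_l .$$

Here $\omega_l,\omega_l'\in\mathbb C\cup\{\infty\}$ depend only on the $V'_{t_j}$ with $j<l$, the $V_{t_j}$ with $j>l$, and the sites outside $[-k,k]$.

The function $\langle v\rangle^{1/2}\rho(v)$ is bounded and integrable. Thus the average of $P_l^{1/2}$ over $V_{t_l}$ is at most $C\langle V'_{t_l}\rangle^{1/2}$, whatever $\omega_l$ is. Integrate $V_{t_1},V_{t_2},\dots$ in this order, and then $V'$. This gives $\mathbb E\prod_lP_l^{1/2}\le C_1^k$ for a constant $C_1>1$.

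The same bound holds for $\prod_l(P'_l)^{1/2}$, on integrating $V'_{t_{2k}},V'_{t_{2k-1}},\dots$ first. By the Cauchy–Schwarz inequality, $\mathbb E|N_{2k}/N_0|^{1/4}\le C_1^k$. Hence

$$\mathbb P(|N_0|<\delta)\le Ce^{-s\mu k}+(2\delta)^{1/4}C_1^k .$$

For small $\delta$, take $k=\lfloor\log(1/\delta)/(8\log C_1)\rfloor$ and let $\Lambda\uparrow\mathbb Z$. □

By (17) and (D), the density of $X_0$ given $(N,\Sigma)$ is at most

$$\frac{K|N|}{x^2+(x\Sigma+N)^2}\le K\,\frac{1+\Sigma^2}{|N|}.$$

For $0<\delta<1$ we deduce

$$F(x+\delta)-F(x)\le K\delta^{1/2}+\mathbb P(1+\Sigma^2>\delta^{-1/4})+\mathbb P(|N|<\delta^{1/4}).$$

Since $\mathbb E|\Sigma|^s<\infty$, lemma 4.5 shows that $F$ is Hölder continuous, with some exponent $\chi\in(0,s/2]$. In particular $\mathbf Y_t$ has uniform marginals.

By (15) and Jensen's inequality,

$$\mathbb E|F(X_t)-F(X_t^{[t-r,t+r]})|\le Cr^{-2\chi\nu/s}.$$

Assumption (R) now holds for every $b$, so $\nu$ can be taken arbitrarily large with $s$ and $\chi$ fixed. As in theorem 1 (iii), $(\mathbf Y_t)$ is $\eta$-dependent at every polynomial rate.

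Theorem 1 and lemma 2.1 of [5] give the stated Gaussian limit for any stationary $\eta$-dependent sequence in $[0,1]^d$ with uniform marginals, provided $\eta_r=O(r^{-p})$ for some $p>2(d+\sqrt{1+d^2})$. This completes the proof. □
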